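# Adaptable robust connection is polynomial for fixed numbers of failures and recovery edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptable robust connection problem (ARCP) asks for a smallest set of edges that connects two vertices of an undirected graph and that, after any $f$ edge failures, can be made to connect them again by adding at most $r$ edges. Adjiashvili and Zenklusen solved the case $f=r=1$ and asked for the complexity when $f$ and $r$ are fixed. We give an exact polynomial algorithm for every fixed $f$ and $r$. It also solves the adaptable Steiner tree, Steiner forest and survivable network problems, provided that the number of terminals and the edge-connectivity requirements are bounded as well. Neither the cardinality objective nor the bound on $f$ can simply be dropped. In graphs with parallel edges, ARCP with arbitrary costs is NP-hard for $f=4$ and $r=5$. In such graphs and for every fixed $r\ge1$, ARCP is NP-hard and W[1]-hard in $f$, and checking a solution is coNP-complete.

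*Keywords:* Robust optimization; Two-stage optimization; Adaptability; Survivable network design; Exact algorithms

## 1. Introduction

A network can be prepared for failures by buying redundant links in advance, or it can be repaired once the failures are known. Adjiashvili and Zenklusen [2] introduced a model that combines both options. The planner minimizes the initial purchase and may rely on a limited repair in every scenario.

We study their problem in a form that allows several terminals and higher connectivity. Graphs are undirected and have no loops, but may have parallel edges. Let $\rho$ assign a nonnegative integer to every pair of terminals. An edge set *meets* $\rho$ if, for each pair $x,y$ separately, it contains $\rho(x,y)$ edge-disjoint $x$–$y$ paths.

**Adaptable robust network problem (ARNP):**

*Input:* A graph $G=(V,E)$, terminals $T\subseteq V$, integers $f,r\ge0$, and requirements $\rho_0,\rho_1$ with values in $\{0,\dots,\kappa\}$.

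*Problem:* Find a smallest $S\subseteq E$ that meets $\rho_0$ and has the following property. For every $F\subseteq E$ with $|F|\le f$ there is a *recovery set* $R\subseteq E\setminus F$ with $|R|\le r$ such that $(S\setminus F)\cup R$ meets $\rho_1$.

The *adaptable robust connection problem* (ARCP) of [2] is the case $T=\{s,t\}$ and $\rho_0=\rho_1=1$. It is a shortest path problem for $f=0$ and a minimum-cost flow problem for $r=0$. Adjiashvili and Zenklusen gave an exact algorithm for $f=r=1$ and a 2-approximation for $f=1$. They also proved NP-hardness when $f$ and $r$ are both part of the input. Their first two open questions concern the complexity of ARCP for fixed $f$ and $r$, and the complexity of checking feasibility for fixed $r$.

**Main contribution.** We prove that ARNP has a deterministic polynomial algorithm whenever $f$, $r$, $\kappa$ and $|T|$ are fixed (Theorem 12). In particular, ARCP is polynomial for all fixed $f$ and $r$. So is the variant proposed in [2] in which $S$ need not connect $s$ and $t$. The exponent grows very quickly with the parameters, so the result classifies the problem but does not give a practical method.

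We complement the algorithm with three lower bounds, whose constructions use parallel edges.

- For every fixed $r\ge1$ and variable $f$, checking feasibility is coNP-complete (Theorem 13).
- For every fixed $r\ge1$ and variable $f$, ARCP is NP-hard and W[1]-hard in $f$ (Theorem 14). Hence the exponent must depend on $f$ unless FPT = W[1].
- With arbitrary edge costs, ARCP is NP-hard for $f=4$ and $r=5$ (Theorem 15). The algorithm does extend to costs of bounded ratio.

The key to the algorithm is an exchange lemma. If many large parts of a solution can be linked cheaply and robustly, then one of them can be discarded without changing any recovery set. We deduce that an optimal solution, together with its recovery edges, can be split recursively along small cuts taken from a polynomial family. Dynamic programming over this family then finds it.

Section 2 discusses earlier work. Section 3 develops the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

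## 2. Related work

ARCP belongs to the framework of recoverable robustness of Liebchen et al. [12]. Hardness results for recoverable path and network problems under other uncertainty models appear in [9,11]. We know of no published exact polynomial algorithm for ARCP beyond the cases in [2]. The parameterized complexity of survivable network design without recovery is studied in [8].

The closest single-stage model is the fault-tolerant path problem, in which only some edges are vulnerable [1,4]. Zhao, Tao and Xiao [14] recently solved it in polynomial time for every fixed number of failures. Their result covers a broad class of $s$–$t$ flow design problems, in directed graphs and with arbitrary costs. Zhao and Xiao [15] solved the minimum-sum disjoint paths problem for a fixed number of pairs in undirected graphs.

Both of these papers keep one cheapest partial solution for each region and boundary behavior. In [14] this scheme is reduced to finding balanced separators, which are built from minimum-cost flow potentials. We use the same scheme, and Section 3.3 adapts it to our setting.

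The structural arguments of [14,15] use the fact that the optimum is a union of boundedly many paths, all of which are paid for. Here the recovery edges are free, their total number over all scenarios is unbounded, and the budget $r$ applies to each scenario separately. Theorem 15 shows that this difference matters: the analogue of the result of [14] for arbitrary costs is false for ARCP unless P = NP. Our new ingredients are the exchange lemma (Lemma 3) and the degree and separator bounds derived from it (Lemmas 5, 8 and 9).

Lemma 2 uses repeated farthest minimum cuts. This idea comes from the fault-tolerant reachability subgraphs of Baswana, Choudhary and Roditty [3] and from important separators (see [5]). The linked sets in Section 3.2 are a length-bounded form of well-linked sets, in the spirit of [10].

## 3. Fixed numbers of failures and recovery edges

In this section a *constant* is a number computable from $f,r,\kappa$ and $|T|$. We assume that $E\neq\emptyset$ and that the instance is feasible, which can be tested on $S=E$. Put $h=f+\kappa$. The *$S$-length* of a walk is the number of its edges outside $S$. Paths may consist of a single vertex, and we identify a subgraph with its edge set when convenient.

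### 3.1. The feasible set

**Definition 1.** An edge set $S'$ *dominates* $S$ if the following holds for all $F,R\subseteq E$ with $|F|\le h$ and $|R|\le r$: any two terminals connected in $(S\cup R)\setminus F$ are connected in $(S'\cup R)\setminus F$.

By Menger's theorem, a set that dominates a feasible set is feasible, with the same recovery sets. To construct dominating sets we need a fact about digraphs. Given a node $\omega$, a *fan* is a family of arc-disjoint paths that end in $\omega$. Their starting nodes may coincide.

**Lemma 2.** *Let $x\ne\omega$ be nodes of a digraph and let $k\ge1$. There are at most $k\cdot k!$ fans, each with at most $k$ paths, such that every $x$–$\omega$ path $P$ satisfies one of the following.*

1. *The last arc of $P$ is used by one of the fans.*
2. *One of the fans has $k$ paths, all starting on $P-\omega$.*

**Proof.** We build a rooted tree of fans with the empty fan at the root. Consider a fan with $j<k$ paths as a flow with unit capacities. Let $U$ be the set of nodes that cannot reach $\omega$ in the residual digraph. Every arc leaving $U$ is used by the fan, and no path of the fan enters $U$. Hence at most $j$ arcs leave $U$.

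Let $v\notin U\cup\{\omega\}$ be either $x$ or the head of an arc leaving $U$. Augmenting from $v$ gives a fan of $j+1$ paths, which start at $v$ and at the previous starting nodes. We create one such child for every $v$. There are at most $j!$ fans at depth $j$, so at most $k\cdot k!$ nonempty fans in total.

Given $P$, descend from the root. At each fan let $v$ be the first node of $P$ outside $U$. If $v=\omega$, the last arc of $P$ leaves $U$ and (1) holds. Otherwise move to the child for $v$. If depth $k$ is reached, (2) holds. □

Given $S$, call a subgraph *shallow* if any two of its vertices are joined within it by a path of $S$-length at most $2r+2$. Vertices $y_1,\dots,y_q$, not necessarily distinct, are *$b$-tied* by $L\subseteq E$ if, whenever $|F|\le h$, some component of $(V,L\setminus F)$ contains $y_i$ for all but at most $b$ indices $i$.

**Lemma 3.** *For every constant $b$ there are constants $q=q(b)$ and $c=c(b)$ with the following property. Let $S$ be a feasible set of minimum cardinality, and let $C_1,\dots,C_q$ be edge-disjoint shallow subgraphs of $G$. If vertices $y_i\in V(C_i)$ are $b$-tied by $L$, then $|S\cap C_i|\le |L|+c$ for some $i$.*

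**Proof.** Put
$$k=(2r+3)h+b+1,\qquad \nu=|T|\,k^2\,k!,\qquad q=(k+1)\nu+1,\qquad c=(3r+2)\nu .$$

Form a digraph with nodes $(v,j)$ for $v\in V$ and $0\le j\le r$. Each orientation $uv$ of an edge gives the arcs $(u,j)\to(v,j)$ if the edge is in $S$, and the arcs $(u,j)\to(v,j+1)$ otherwise. Thus an edge gives at most $2r+2$ arcs. Add nodes $z_1,\dots,z_q,\omega$, the arcs $(v,j)\to z_i$ for $v\in V(C_i)$, and the arcs $z_i\to\omega$. Apply Lemma 2 to the node $(x,0)$ for every terminal $x$. The resulting fans contain at most $\nu$ paths in total.

Consider a fan with $k$ paths, none of which starts at a node $z_j$. A path through $z_j$ projects to a walk in $G$ that has $S$-length at most $r$ and ends in $V(C_j)$. Assign the index $j$ to this walk. The $k$ assigned indices are distinct.

We modify these walks one at a time. Suppose a walk uses edges of at least $k$ of the subgraphs. Among the first $k$ subgraphs it uses there is one, say $C_j$, whose index is not currently assigned to any of the other $k-1$ walks. Cut the walk after its first edge in $C_j$ and assign $j$ to it instead. When all walks have been treated, extend each one inside its assigned subgraph $C_j$ to $y_j$, by a path of $S$-length at most $2r+2$.

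We call the results the *escape walks* of the fan. They have the following properties.

- They end at vertices $y_j$ with $k$ distinct indices $j$.
- Each has $S$-length at most $3r+2$ and uses edges of at most $k$ of the subgraphs.
- Each edge of $G$ lies on at most $2r+3$ of them.

By the choice of $q$, there is an index $i$ such that no fan contains $z_i$ and no escape walk uses an edge of $C_i$. Let $Z$ consist of the edges outside $S$ on all escape walks, so that $|Z|\le c$. The set
$$S'=(S\setminus C_i)\cup L\cup Z$$
contains every escape walk. We show that it dominates $S$. Then $|S'|\ge|S|$, which proves the lemma.

Fix $F$ and $R$ as in Definition 1. Let $K$ be a component of $(V,L\setminus F)$ that contains $y_j$ for all but at most $b$ indices. Suppose a terminal $x$ is connected to $V(C_i)$ in $(S\cup R)\setminus F$. Take a connecting path $P$ and stop it at its first vertex in $V(C_i)$. Then $P$ lies in $(S'\cup R)\setminus F$ and has $S$-length at most $r$.

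The path $P$ lifts to a directed path from $(x,0)$ through $z_i$ to $\omega$. As no fan contains $z_i$, Lemma 2 gives a fan whose $k$ escape walks all start on $P$. At most $(2r+3)h$ of them meet $F$. So at least $b+1$ avoid $F$, and one of these ends in $K$. Hence $x$ is connected to $K$ in $(S'\cup R)\setminus F$.

Now take a path between two terminals in $(S\cup R)\setminus F$. If it avoids $V(C_i)$, it lies in $(S'\cup R)\setminus F$. Otherwise both terminals are connected to $K$ in that set. □

The algorithm has to keep track of recovery edges as well. A *design* is a pair $(S,W)$ of disjoint edge sets. It is *feasible* if $S$ is feasible with all recovery sets taken from $W$. Number the edges $e_0,e_1,\dots$ and give a design the *weight*
$$3^{|E|}|S|+\sum_{e_i\in S}2\cdot3^i+\sum_{e_i\in W}3^i .$$
Weights are additive, and distinct designs have distinct weights.

For the rest of Section 3, $H=(S,W)$ is the lightest feasible design. Its set $S$ is an optimal solution. We also regard $H$ as the graph with edges $S\cup W$, whose vertices are the terminals and the ends of these edges. We write $\delta(U)$ for the set of edges of $H$ with exactly one end in $U$.

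Fix the paths that certify $\rho_0$, and for each failure set fix a recovery set and the paths that certify $\rho_1$. An edge of $H$ on none of these paths could be deleted. Hence every vertex of $H$ is reached from a terminal by a path in $H$ of $S$-length at most $r$. In particular, $H$ has at most $|T|$ components. Let $\Delta$ be its maximum degree.

**Lemma 4.** *For every integer $d\ge1$, the edges of $H$ can be partitioned into shallow subgraphs, called $d$-chunks, each with fewer than $2d$ edges of $S$ and at most $2d(\Delta+1)^{r+1}$ edges in total. All but at most $|T|$ chunks are* full, *meaning that they have at least $d$ edges of $S$.*

**Proof.** Take a shortest path forest of $H$ rooted at the terminals, with respect to $S$-length. Attach each remaining edge as a pendant edge at one of its ends, using a new copy of its other end. Every descending path has $S$-length at most $r+1$, so every subtree represents a shallow subgraph.

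While a tree has at least $d$ edges of $S$, take a lowest vertex with at least $d$ such edges below it. Each branch at this vertex has at most $d$ of them. So some union of branches has between $d$ and $2d-1$, and we remove it as a chunk. The edges finally left in a tree form one more chunk.

Every vertex of a chunk is at most $r+1$ edges below its top vertex or below the lower end of one of its $S$-edges. This gives the bound on the size. □

**Lemma 5.** *The degree $\Delta$ is bounded by a constant.*

**Proof.** Fix a vertex $v$, and call a vertex *near* if its distance from $v$ in $G$ is at most $r$. Let $q=q(h)$, $c=c(h)$ and $d=qr+c+1$.

Suppose that $q^{r+1}$ full $d$-chunks contain near vertices. For each of them place a mark on such a vertex in a breadth-first tree rooted at $v$. The marks have depth at most $r$. So at some vertex $u$, the number of marks on $u$ plus the number of branches that contain marks is at least $q$. Thus $u$ is joined to $q$ marks by edge-disjoint paths with at most $qr$ edges in total. These paths $h$-tie the marks, contradicting Lemma 3.

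Hence only constantly many edges of $S$ have a near end, and only constantly many vertices of $V_0=V(S)\cup T$ are near. It remains to count the edges $e\in W$ at $v$.

For each such $e$ there is a failure set $F_e$ all of whose recovery sets in $W$ contain $e$. Fix one of them, $R_e$, and let $K_e$ be its component containing $e$. All vertices of $K_e$ are near. Label those in $V_0$ by their names and leave the others unlabeled. The graphs $K_e$ then fall into constantly many isomorphism classes, and each graph arises from at most $r$ edges $e$.

The sunflower lemma [7] states that any family of more than $j!(n-1)^j$ sets of size $j$ contains $n$ sets whose pairwise intersections all equal a common *core*. So if $v$ has sufficiently many edges in $W$, there are $f+r+1$ distinct isomorphic graphs $K_e$ whose edge sets form a sunflower.

The core has at most $r$ edges, so one member $K_e$ has $e$ outside the core. The set $F_e\cup(R_e\setminus K_e)\cup\{e\}$ misses the core and has at most $f+r$ edges. Hence some member $K'$ avoids it.

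Put $R'=(R_e\setminus K_e)\cup K'$. The isomorphism $K_e\to K'$, extended by the identity, maps $(S\setminus F_e)\cup R_e$ to $(S\setminus F_e)\cup R'$. It preserves incidence, fixes the terminals and is injective on edges. It therefore maps edge-disjoint paths to edge-disjoint walks. So $R'\subseteq W\setminus\{e\}$ is a recovery set for $F_e$, a contradiction. □

### 3.2. Separators from minimum-cost flows

We now define vertex sets that can be computed without knowing $H$.

**Definition 6.** Let $A\subseteq V$ be nonempty and let $B$ be a multiset of vertices. Let $\ell(A,B)$ be the minimum total number of edges in a family of edge-disjoint paths, one from $A$ to each element of $B$. If $\ell(A,B)$ is finite, put
$$\pi_{A,B}(v)=\ell(A,B+v)-\ell(A,B)\in\{0,\dots,|E|\}\cup\{\infty\}.$$
A *level set of order $m$* is a set $\{v:\pi_{A,B}(v)\le\theta\}$ with $|A|,|B|\le m$ and $\theta\in\mathbb Z$.

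A function $\varphi:V\to\mathbb Z\cup\{\pm\infty\}$ has *defect at most $j$* if, for every integer $\theta$, at most $j$ edges $uv$ of $G$ satisfy
$$\varphi(u)\le\theta<\varphi(v)\quad\text{and}\quad(\varphi(u),\varphi(v))\ne(\theta,\theta+1).$$
We call these edges *exceptional at $\theta$*.

**Lemma 7.**

1. *The function $\pi_{A,B}$ vanishes on $A$ and has defect at most $|B|$.*
2. *For an integer $\lambda$, the functions $\varphi$ and $\lambda-\varphi$ have the same defect. The defect of a pointwise minimum is at most the sum of the defects.*
3. *Let $\varphi$ have defect at most $j$, let $E'\subseteq E$, and let $\eta\ge1$ be an integer. For some $\theta\in\{0,\dots,\eta-1\}$, at most $j+|E'|/\eta$ edges of $E'$ leave $\{\varphi\le\theta\}$.*

**Proof.** (1) Trivial paths show that $\pi=\pi_{A,B}$ vanishes on $A$. Replace each edge by two opposite arcs of unit capacity and unit cost, and give $A$ unlimited supply. An optimal family of paths for $\ell(A,B)$ is a minimum-cost flow. Augmenting a minimum-cost flow along a shortest residual path gives a minimum-cost flow [13]. Hence $\pi(v)$ is the residual distance from $A$ to $v$.

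An edge $uv$ not used by the family has residual arcs of cost 1 in both directions, so it is never exceptional. If a path of the family traverses an edge from $u$ to $v$, the reverse arc has cost $-1$, so $\pi(u)\le\pi(v)$. Each of the $|B|$ paths therefore crosses a given level at most once.

(2) The first claim is immediate. Let $uv$ be exceptional at $\theta$ for $\varphi=\min_i\varphi_i$, and choose $i$ with $\varphi_i(u)=\varphi(u)$. Since $\varphi_i(v)\ge\varphi(v)$, the edge is exceptional at $\theta$ for $\varphi_i$.

(3) An edge leaves $\{\varphi\le\theta\}$ without being exceptional for at most one $\theta$. Average over $\theta$. □

Put $p=h+1$ and $a=3p+10$. A vertex set is *$\lambda$-linked* if any two disjoint $a$-element subsets of it are joined in $G$ by $p$ edge-disjoint paths with at most $p\lambda$ edges in total. The next lemma encloses a linked set in a level set that contains little of $H$. It is essential that the constant does not depend on the size of the linked set.

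**Lemma 8.** *There is a constant $\gamma$ with the following property. For every integer $\lambda\ge1$ and every nonempty $\lambda$-linked set $A$, there is a set $U=\{\pi_{A,B}\le\theta\}\supseteq A$ such that $|B|\le\gamma$, $|\delta(U)|\le\gamma$, and at most $\gamma\lambda$ edges of $H$ have an end in $U$.*

**Proof.** Let $b=3a+h$, $q=q(b)$ and $c=c(b)$. Put
$$Q=q^2+|T|,\qquad d=(Q+3^qp)\lambda+c+1,$$
and partition $H$ into $d$-chunks. Start with $B=\emptyset$. While $|B|<Q$ and some unmarked chunk has a vertex $y$ with $\pi_{A,B}(y)\le\lambda$, add $y$ to $B$ and mark that chunk. Throughout, $\ell(A,B)\le|B|\lambda$.

Suppose that $|B|$ reaches $Q$. Then there are $q^2$ edge-disjoint paths from $A$ to distinct full chunks, with at most $Q\lambda$ edges in total. Choose $q$ of them that have either a common start or pairwise distinct starts, and let $L$ be their union.

If the starts are distinct, enlarge $L$ as follows. For every two disjoint $a$-sets of starts, add the $p$ paths that exist because $A$ is $\lambda$-linked. In either case $|L|\le(Q+3^qp)\lambda$.

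Let $|F|\le h$. We claim that one component of $(V,L\setminus F)$ contains the starts of all but at most $3a$ of the chosen paths. This is trivial for a common start. Otherwise, since $p>h$, no union of components can both contain $a$ starts and miss $a$ starts. If some component has at least $a$ starts, it therefore misses fewer than $a$. If none does, there are fewer than $3a$ starts in total, as one sees by adding components one at a time. This proves the claim.

At most $h$ chosen paths meet $F$. So their ends are $b$-tied by $L$. As $d>|L|+c$, this contradicts Lemma 3.

Hence the process stops with $|B|<Q$. Let $E'$ be the set of edges of $H$ that have an end with $\pi_{A,B}\le\lambda$. Each of them lies in a marked chunk. By Lemmas 4 and 5, $|E'|\le\gamma'\lambda$ for a constant $\gamma'$. Lemma 7(3) with $\eta=\lambda$ gives the required set, with $\gamma=Q+\gamma'$. □

We take $\gamma$ to be an integer with $\gamma\ge\max\{2,\Delta,|T|\}$, and put
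$$M=(p+3)\gamma,\qquad m=a\gamma,\qquad N=(2^\gamma+1)m .$$
Note that $m>3M$. A *separator* is a set $U\subseteq V$ with $|\delta(U)|\le M$ that is a Boolean combination of at most $\gamma+1$ level sets of order $m$. Complements of separators are separators. So are the singletons, since $\{v\}=\{\pi_{\{v\},\emptyset}\le0\}$.

**Lemma 9.** *For every set $X$ of $N$ vertices there is a separator $U$ with $|X\cap U|\ge m$ and $|X\setminus U|\ge m$.*

**Proof.** Let $\lambda\in\{1,\dots,|E|\}$ be least such that $X$ has a $\lambda$-linked subset of size $m$. Let $U_0$ be the set that Lemma 8 gives for this subset. If there is no such $\lambda$, put $\lambda=|E|$ and $U_0=V$.

In both cases $|\delta(U_0)|\le\gamma$, and at most $\gamma\lambda$ edges of $H$ have an end in $U_0$. Moreover, no $m$-subset of $X$ is $(\lambda-1)$-linked. For $\lambda=1$ this follows from $m\ge2a$.

If $|X\setminus U_0|\ge m$, take $U=U_0$. Otherwise $X_0=X\cap U_0$ has at least $2^\gamma m$ elements. Put $\eta=\lceil\lambda/2\rceil$. For $i=1,\dots,\gamma$ we construct sets $A_i,X_i\subseteq X_{i-1}$ and a function $\varphi_i$ of defect at most $p$ such that
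$$|A_i|=a,\qquad |X_i|\ge|X_{i-1}|/2,\qquad \varphi_i\le0\text{ on }A_i,\qquad \varphi_i\ge\eta\text{ on }X_i .$$

Since $|X_{i-1}|\ge m$, it has disjoint $a$-subsets $A,A'$ that are not joined by $p$ edge-disjoint paths with at most $p(\lambda-1)$ edges. Start with $B=\emptyset$ and repeatedly add a vertex $v\in A'$ with $\pi_{A,B}(v)\le\lambda-1$. This cannot be done $p$ times. So we reach a function $\pi=\pi_{A,B}$ with $|B|<p$ that is $0$ on $A$ and at least $\lambda$ on $A'$.

If $\pi\ge\eta$ on at least half of $X_{i-1}$, put $\varphi_i=\pi$ and $A_i=A$. Otherwise $\lambda-\pi\ge\lambda-\eta+1\ge\eta$ on at least half of $X_{i-1}$, and we put $\varphi_i=\lambda-\pi$ and $A_i=A'$. In both cases let $X_i=X_{i-1}\cap\{\varphi_i\ge\eta\}$.

The sets $A_i$ are pairwise disjoint, because $A_i\subseteq X_{i-1}\setminus X_i$. Hence $\varphi=\min_i\varphi_i$ is at most $0$ on $a\gamma=m$ vertices of $X_0$. It is at least $\eta$ on $X_\gamma$, which has at least $m$ vertices. Its defect is at most $p\gamma$.

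Apply Lemma 7(3) to the edges of $H$ with an end in $U_0$. For some $\theta\in\{0,\dots,\eta-1\}$, at most $(p+2)\gamma$ of them leave $\{\varphi\le\theta\}$. So
$$U=U_0\cap\bigcup_{i=1}^{\gamma}\{\varphi_i\le\theta\}$$
satisfies $|\delta(U)|\le M$ and splits $X$ as required. Each $\{\varphi_i\le\theta\}$ is a level set of order $m$ or the complement of one, so $U$ is a separator. □

### 3.3. An exact efficient algorithm

We turn Lemma 9 into an algorithm by the scheme of [14,15]. For $Y\subseteq V(H)$, let $\chi(Y)$ be the least $n$ for which $V(H)\setminus Y$ has a partition $K_1,\dots,K_n$ such that, for every $i$,

- $H[K_i]$ is connected, and
- some separator $U_i$ contains $Y$ and is disjoint from $K_i$.

The partition into singletons shows that $\chi(Y)$ is finite. Also $\chi(V(H))=0$. In general,
$$Y=V(H)\cap U_1\cap\dots\cap U_n\qquad\text{and}\qquad|\delta(Y)|\le nM. \tag{1}$$
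Put $\sigma=N+3M$.

**Lemma 10.** *If $\chi(Y)\le\sigma$ and $|Y|\ge2$, then $Y$ can be partitioned into nonempty sets $Y_1,Y_2$ with $\chi(Y_1),\chi(Y_2)\le\sigma$.*

**Proof.** Let $n=\chi(Y)$ with partition $K_1,\dots,K_n$, and let $X$ consist of one vertex from each $K_i$. We claim that every separator $U$ satisfies
$$\chi(Y\cap U)\le|X\cap U|+3M. \tag{2}$$

Partition the complement of $Y\cap U$ into the components of $H-U$ and the components of the graphs $H[K_i\cap U]$. Use the separator $U$ for the former and $U_i$ for the latter.

A component of $H-U$ is a component of $H$ or is incident with $\delta(U)$. So there are at most $|T|+M\le2M$ of them. A component of $H[K_i\cap U]$ that misses $X$ is a proper part of the connected graph $H[K_i]$, and is therefore incident with $\delta(U)$. There are at most $M$ of these over all $i$. This proves (2).

If $n<N$, apply (2) to a singleton in $Y$ and to its complement. If $n\ge N$, let $U$ be given by Lemma 9 for $N$ elements of $X$. By (2), both $\chi(Y\cap U)$ and $\chi(Y\setminus U)$ are at most $n-m+3M<n$. Hence neither set equals $Y$, and both are nonempty. □

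Next we record how a design behaves on a boundary $Z\subseteq V$.

- The *profile* of an edge set $J$ assigns to each $Z'\subseteq Z$ the minimum number of edges of $J$ leaving a vertex set $X$ with $X\cap Z=Z'$, truncated at $\kappa$.
- The *response* of a design $(S',W')$ to $F$ is the set of pairs $(|R|,\text{ profile of }(S'\setminus F)\cup R)$ over all $R\subseteq W'\setminus F$ with $|R|\le r$.
- The *type* of $(S',W')$ consists of the profile of $S'$ and the set of pairs $(|F|,\text{ response to }F)$ over all $F\subseteq S'\cup W'$ with $|F|\le f$.

If $|Z|$ is bounded by a constant, there are constantly many types on $Z$, and the type of a design can be computed in polynomial time. We write $H[Y]$ also for the design induced by $H$ on $Y$.

**Lemma 11.** *Let $U\subseteq V$ and $Y=U\cap V(H)$. Let $Z$ consist of the vertices of $Y$ that are terminals or ends of edges in $\delta(Y)$. Then $H[Y]$ is the lightest design in $G[U]$ that has its type on $Z$.*

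**Proof.** Let $D$ be a design in $G[U]$ of the same type, and let $H_0$ consist of the edges of $H$ outside $H[Y]$. Each edge of $H_0$ has an end outside $U$, so $D$ and $H_0$ are edge-disjoint. Since $H$ is the lightest feasible design, it suffices to show that $D\cup H_0$ is feasible.

Let $J,J'$ be edge sets in $G[U]$ with equal profiles, and let $J_0\subseteq H_0$. We claim that if $J\cup J_0$ meets $\rho\in\{\rho_0,\rho_1\}$, then so does $J'\cup J_0$.

Otherwise some set $X$ separates two terminals $x,y$ and is left by fewer than $\rho(x,y)\le\kappa$ edges of $J'\cup J_0$. As the profiles agree, there is a set $X'$ with $X'\cap Z=X\cap Z$ such that no more edges of $J$ leave $X'$ than edges of $J'$ leave $X$. The set $(X'\cap U)\cup(X\setminus U)$ agrees with $X'$ on $U$. It agrees with $X$ on the terminals and on the ends of $J_0$. So it is a violated cut for $J\cup J_0$, and the claim follows.

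The claim gives the requirement $\rho_0$ for $D\cup H_0$. Now let $|F|\le f$. There is $F_1\subseteq H[Y]$ with $|F_1|=|F\cap D|$ such that the response of $H[Y]$ to $F_1$ equals that of $D$ to $F\cap D$. Take a recovery set in $W$ for $F_1\cup(F\cap H_0)$. Replace its part in $H[Y]$ by a set of the same size in $D$ that yields the same profile. By the claim, the result is a recovery set for $F$ in $D\cup H_0$. □

Put $z=\sigma M+|T|$. A *state* is a triple $(U,Z,\tau)$. Here $U$ is a Boolean combination of at most $\sigma(\gamma+1)$ level sets of order $m$, $Z$ is a set of at most $z$ vertices, and $\tau$ is a type on $Z$. A design *fits* the state if it lies in $G[U]$ and has type $\tau$ on $Z$. The set of states does not depend on $H$.

**Algorithm ARNP:**

1. Let the pool consist of the empty design.
2. Repeat the following $|V|$ times.
   - Form all unions of three edge-disjoint designs, two taken from the pool and one with at most $z$ edges.
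   - Replace the pool by keeping, for each state, the lightest of these unions that fits it, if there is one.
3. Return the first component of the lightest feasible design in the pool.

**Theorem 12.** *For fixed $f$, $r$, $\kappa$ and $|T|$, ARNP can be solved in polynomial time. In particular, ARCP can be solved in polynomial time for every fixed $f$ and $r$.*

**Proof.** There are at most $(|V|+1)^{2m}(|E|+2)$ level sets of order $m$, and they can be computed by minimum-cost flows. So the numbers of states, pool members and unions are polynomial. Feasibility of a design can be tested by enumerating $F$ and $R$. Hence the running time is polynomial.

We show by induction that after round $j$ the pool contains $H[Y]$ for every $Y$ with $1\le|Y|\le j$ and $\chi(Y)\le\sigma$. If $|Y|=1$, this is the empty design, which is always kept.

Otherwise split $Y$ by Lemma 10. The designs $H[Y_1]$ and $H[Y_2]$ are in the pool after round $j-1$. By (1), at most $\sigma M$ edges of $H$ join $Y_1$ to $Y_2$. So $H[Y]$ is formed in round $j$. By (1) and Lemma 11 it is the lightest design that fits some state, and it is kept.

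Taking $Y=V(H)$ shows that the final pool contains $H$. □

The theorem also holds for rational edge costs in $[1,\beta]$, where $\beta$ is a fixed integer. Compare designs first by the cost of $S$ and then by weight. The conclusion of Lemma 3 becomes $|S\cap C_i|\le\beta(|L|+c)$, and it suffices to multiply $d$ by $\beta$ in Lemmas 5 and 8.

## 4. Complexity of ARCP

We return to two terminals, and we release the symbols used for constants in Section 3. A set $S$ that connects $s$ and $t$ is feasible exactly when, for all $F$ with $|F|\le f$, the graph $G-F$ has an $s$–$t$ path of $S$-length at most $r$.

**Theorem 13.** *For every fixed $r\ge1$, with $f$ part of the input, deciding whether a given set is feasible for ARCP is coNP-complete.*

**Proof.** A failure set certifies infeasibility, so the problem is in coNP. We reduce from the following NP-complete problem [6]. Given a connected graph $G_0$, vertices $s,u,v$ and an integer $b$, can the three vertices be pairwise separated by deleting at most $b$ edges?

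Put $f=b+r-1$. Add $f+1$ parallel edges between $s$ and $u$, and $f+1$ between $u$ and $v$. Attach a path $v=v_1,\dots,v_r=t$ in which each step consists of $f+1$ parallel edges. Let $S$ consist of $E(G_0)$ and one edge of each step.

No failure set $F$ removes a whole bundle. So the minimum $S$-length of an $s$–$v$ path in $G-F$ is at most 2. It equals 2 exactly when $s,u,v$ are pairwise separated in $G_0-F$. Each step adds 1 if its edge in $S$ has failed, and 0 otherwise. Thus the total exceeds $r$ exactly when $F$ contains these $r-1$ edges and separates the three vertices in $G_0$. □

**Theorem 14.** *For every fixed $r\ge1$, with $f$ part of the input, ARCP is NP-hard and W[1]-hard with parameter $f$.*

**Proof.** We reduce from Multicolored Clique, which asks for a clique with one vertex in each of the classes $V_1,\dots,V_k$ of a graph. It is NP-hard and W[1]-hard in $k$ [5]. By adding classes that consist of one universal vertex, we may assume that $k$ is odd and at least 5.

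Put $p=\binom k2$. For each $i$, group the other $k-1$ classes into pairs, numbered modulo $(k-1)/2$. Let $l(i,j)$ be the number of the pair containing $j$. We first build an undirected network with the following links. In the table, $uv$ ranges over the edges with $u\in V_i$, $v\in V_j$ and $i\ne j$.

| Group | Links | Capacity |
|---|---|---|
| 1 | $s$ to each $\{i,j\}$ | 2 |
| 2 | $\{i,j\}$ to $uv$ | 2 |
| 3 | $uv$ to $(u,l(i,j))$ and to $(v,l(j,i))$ | 1 |
| 4 | each $(u,l)$ to $(u,l)'$ | 2 |
| 5 | each $(u,l)'$ to $(u,l)''$ and to $(u,l+1)''$ | 1 |
| 6 | each $(u,l)''$ to $t$ | 2 |

We claim that at most $8p$ links can carry an $s$–$t$ flow of value $2p$ if and only if the clique exists. Given a clique, take group 1 and the links belonging to its edges and vertices.

Conversely, each group is an $s$–$t$ cut. So exactly $p,p,2p,p,2p,p$ links are chosen from the six groups, and all are saturated in the forward direction. In particular, one edge $uv$ is chosen for each pair of classes.

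If $(u,l)$ carries flow, it carries two units. Then $(u,l+1)''$ carries flow, hence two units, and so $(u,l+1)$ carries flow. Thus an end $u$ of a chosen edge receives $k-1$ units in total over its nodes $(u,l)$. It is therefore an end of all $k-1$ chosen edges at its class, and the chosen edges form a clique.

Now replace each link by a chain of $\Lambda=(8p+1)r+1$ steps. Each step has as many parallel edges as the capacity of the link. Put $f=2p-1$. We show that a feasible set of size at most $8p\Lambda$ exists exactly when at most $8p$ links can carry the flow.

Let $S$ be such a set. Call a link *bought* if its chain has at least $\Lambda-r$ edges of $S$. At most $8p$ links are bought, and an $s$–$t$ path of $S$-length at most $r$ uses only bought links. If the bought links had an $s$–$t$ cut of capacity at most $f$, then failing one whole step in each of its links would allow no repair. So they can carry a flow of value $2p$.

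Conversely, let $S$ contain one edge from each step of the chosen links. Suppose that $F$ cannot be repaired with one edge. For $j=0,1$, let $U_j$ be the set of network nodes reached from $s$ in $G-F$ with $S$-length at most $j$. Each $U_j$ is left by chosen links of total capacity at least $2p$.

A chosen link that leaves one of these sets contains an edge of $F$. A chosen link of capacity 2 that leaves both contains two edges of $F$. Adding the capacities of the two cuts gives $4p\le2|F|$, so $|F|>f$. □

Lemma 3 relies on being able to buy a few recovery edges at bounded cost. Without this possibility the problem becomes hard even for constant $f$ and $r$.

**Theorem 15.** *Given positive integer edge costs, finding a feasible set of minimum cost for ARCP is NP-hard for $f=4$ and $r=5$.*

**Proof.** Take a 3-SAT formula with $n$ variables and $m$ clauses. Put $g=n+m$, $\mu=3g+11$ and $\Lambda=(3m+1)(\mu+1)$. The cost bound is $g\Lambda+5$. *Cheap* edges cost 1, and *expensive* edges cost more than the bound. A *route* is a path of $\Lambda$ cheap edges.

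*Construction.* The chain $P$ from $p_0$ to $p_1$ consists of one gadget per variable, in series. Each gadget has two internally disjoint routes, one for each truth value. The chain $Q$ from $q_0$ to $q_1$ consists of one gadget per clause, in series. Each has three internally disjoint routes, one for each literal.

For every occurrence $o$ of a literal in a clause, select two edges:

- an edge $u_ou'_o$ on the route of $P$ that makes the literal false;
- an edge $v_ov'_o$ on the route of $Q$ for this occurrence.

The unprimed ends come first along the chains. The selected edges of a route are separated from each other and from its ends by at least $\mu$ edges. Add new vertices $w_o,w'_o$ and the expensive edges
$$u_ow_o,\quad v_ow_o,\quad w_ow'_o,\quad w'_ou'_o,\quad w'_ov'_o .$$
Thus both selected edges have a *detour* of three edges through $w_ow'_o$. Every other route edge gets a parallel expensive edge as its detour.

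Finally add a cheap edge $st$, two parallel cheap edges $sp_0$, and two parallel cheap edges $q_1t$. Join $s$ to $q_0$, and $p_1$ to $t$, by paths of two steps, where each step consists of two parallel expensive edges.

*From an assignment to a solution.* Given a satisfying assignment, buy its routes in $P$, the route of one true literal per clause, and the five other cheap edges.

Consider the bought routes of $P$, their detours, and the connections from $s$ to $p_0$ and from $p_1$ to $t$. After any single failure, this subgraph has an $s$–$t$ path of $S$-length at most 5. The same holds for the corresponding subgraph for $Q$. The two subgraphs are edge-disjoint, because no occurrence has both its selected edges bought. A set of at most four failures either misses $st$ or has at most one edge in one of the two subgraphs. So the solution is feasible.

*From a solution to an assignment.* Let $S$ be feasible and within the cost bound. Fail $st$ and both edges $q_1t$. A repair path must reach $p_1$ with $S$-length at most 3. Reaching $Q$ costs at least 2 and returning to $P$ costs at least 2 more, so the path avoids $Q$. It therefore follows one route in each variable gadget, and this route has at least $\Lambda-3$ edges in $S$.

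Failing $st$ and both edges $sp_0$ shows the same for each clause gadget. Let $P^*$ and $Q^*$ be the paths formed by these routes. At most $3g+5$ edges of $S$ lie outside them. So any $\mu$ consecutive edges of another route include six that are not in $S$.

Call an occurrence a *conflict* if both its selected edges lie on $P^*\cup Q^*$. If there is no conflict, the assignment described by $P^*$ satisfies every clause. Otherwise let $o$ be the conflict that comes first along $P^*$, and put
$$F=\{st,\ u_ou'_o,\ v_ov'_o,\ w_ow'_o\}.$$
We label the vertices as follows.

- The vertices $s$ and $t$ get 0 and 6. The middle vertices of the paths from $s$ to $q_0$ and from $p_1$ to $t$ get 1 and 5.
- The path $P^*$ gets 0 up to $u_o$ and 4 afterwards. The path $Q^*$ gets 2 up to $v_o$ and 6 afterwards. The vertices $w_o$ and $w'_o$ get 1 and 5.
- For any other conflict, its two vertices on $P^*$ have label 4, and its two vertices on $Q^*$ have a common label 2 or 6. Its two $w$-vertices get 3 or 5, respectively.
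- All six vertices of any remaining occurrence get one label. It is the label already present if one of its selected edges is on $P^*\cup Q^*$, and 0 otherwise.
- The vertices still unlabeled lie inside stretches of at least $\mu$ edges on the other routes. On each stretch, interpolate between the labels of its ends, changing by 1 only at edges outside $S$.

Every edge of $S\setminus F$ has equal labels at its ends. The labels at the ends of any other edge of $G-F$ differ by at most 1. So every $s$–$t$ path in $G-F$ has $S$-length at least 6, contradicting feasibility. □

## 5. Conclusions

ARCP is solvable in polynomial time for all fixed $f$ and $r$, and so is its extension to boundedly many terminals with bounded edge-connectivity requirements. In graphs with parallel edges, it becomes hard if $f$ is variable, for any fixed $r\ge1$, or if arbitrary costs are allowed. Our results do not address fixed $f$ with $r$ part of the input. We close with some questions.

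- For fixed $f$ and $\varepsilon>0$ and variable $r$, can one find in polynomial time a set that is feasible for the budget $(1+\varepsilon)r$ and no larger than the optimum for $r$?
- What is the smallest $f$ for which ARCP with arbitrary costs is NP-hard for some fixed $r$?
- Can the exponent in Theorem 12 be made polynomial in the parameters?
- Is the directed version of ARCP polynomial for fixed $f$ and $r$? Lemma 3 uses the symmetry of connectivity.

## References

[1] D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler, O. Schaudt, Fault-tolerant edge-disjoint paths – beyond uniform faults, arXiv:2009.05382, 2020.

[2] D. Adjiashvili, R. Zenklusen, An s–t connection problem with adaptability, Discrete Applied Mathematics 159 (2011) 695–705.

[3] S. Baswana, K. Choudhary, L. Roditty, Fault-tolerant subgraph for single-source reachability: general and optimal, SIAM Journal on Computing 47 (2018) 80–95.

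[4] M. Bentert, F.V. Fomin, P.A. Golovach, L. Morelle, When does FTP become FPT?, arXiv:2506.17008, 2025.

[5] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015.

[6] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, M. Yannakakis, The complexity of multiterminal cuts, SIAM Journal on Computing 23 (1994) 864–894.

[7] P. Erdős, R. Rado, Intersection theorems for systems of sets, Journal of the London Mathematical Society 35 (1960) 85–90.

[8] A.E. Feldmann, A. Mukherjee, E.J. van Leeuwen, The parameterized complexity of the survivable network design problem, arXiv:2111.02295, 2021.

[9] C. Grüne, L. Wulf, On the complexity of recoverable robust optimization in the polynomial hierarchy, arXiv:2411.18590, 2024.

[10] B. Haeupler, H. Räcke, M. Ghaffari, Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality, in: STOC, 2022.

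[11] M. Jackiewicz, A. Kasperski, P. Zieliński, Computational complexity of the recoverable robust shortest path problem with discrete recourse, arXiv:2403.20000, 2024.

[12] C. Liebchen, M. Lübbecke, R.H. Möhring, S. Stiller, The concept of recoverable robustness, linear programming recovery, and railway applications, in: Robust and Online Large-Scale Optimization, Springer, 2009, pp. 1–27.

[13] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[14] J. Zhao, B. Tao, M. Xiao, Exact algorithms for capacitated (p,q)-flexible s–t connectivity with nonlinear costs and multiple budgets, arXiv:2612.36151, 2026.

[15] J. Zhao, M. Xiao, Algorithms for minimum-sum disjoint paths in undirected graphs, arXiv:2612.20867, 2026.
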